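# Linear convergence of an affine scaling method for degenerate and nonconvex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** For a quadratic objective, the affine scaling method ASP (Hager and Zhang, Comput. Optim. Appl. 59:163–183, 2014) is known to converge sublinearly, provided its search directions exist and its line search is monotone. We show that the directions always exist. If the quadratic is bounded below on the feasible set and the scaling parameters stay in a compact subinterval of $(0,\infty)$, then the iterates converge R-linearly to a stationary point. No convexity, nondegeneracy, or second-order condition is needed, and the line search may be nonmonotone. The bound on the convergence factor involves the problem only through the smallest positive eigenvalue $\sigma$ and the largest eigenvalue $L$ of certain reduced Hessians. For a constant parameter $\lambda>L$ and an Armijo constant at most $1/2$, either the convergence is R-quadratic, or the ratio of consecutive errors has a limit, which is at most $\lambda/(\lambda+\sigma)$. This bound is attained. For a twice continuously differentiable objective, the unit step Barzilai-Borwein version is locally R-linearly convergent under strict complementarity and quadratic growth, even if the minimizer is not isolated and the active constraints are dependent.

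**Keywords** Interior point · Affine scaling · Nonconvex quadratic programming · Degeneracy · Linear convergence · Barzilai-Borwein method

## 1 Introduction

This paper concerns the speed of an interior point algorithm for the problem

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\},\tag{1.1}$$

where $f$ is continuously differentiable. Throughout, $A\in\mathbb R^{m\times n}$ has rank $m$ and $\Omega^\circ=\{x\in\Omega:x>0\}$ is nonempty.

Affine scaling goes back to Dikin [9]. A first-order method of this type moves from $x_k\in\Omega^\circ$ along the solution of

$$\min\Big\{\nabla f(x_k)d+\tfrac12 d^{\mathsf T}\Sigma_k^{-1}d: Ad=0\Big\},$$

where $\Sigma_k$ is a positive diagonal matrix. In [22], $\Sigma_k$ is a power of $\operatorname{diag}(x_k)$, and in [3] it is the inverse Hessian of a barrier. For general quadratic objectives, both papers prove sublinear rates. For the entropic Bregman gradient method, Chen and So [5] recently obtained a linear rate under hypotheses that include strict complementarity.

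In the method ASP of Hager and Zhang [13], which extends [10, 12], $\Sigma_k$ depends on a scalar $\lambda_k$ and a multiplier estimate $\mu_k$. Suppose that $f$ is quadratic and bounded below on $\Omega$, the line search is monotone, and the $\lambda_k$ stay in a compact subinterval of $(0,\infty)$. Then [13, Theorem 4.2] gives $\|x_k-x^*\|=O(k^{-p})$ for every $p$. The existence of $\mu_k$ is assumed there, and verified in three special cases. The limit $x^*$ is shown to be stationary when the columns of $A$ in its support have rank $m$. The linear rates in [10, 12, 13] require a nondegenerate minimizer satisfying the second-order sufficient conditions.

We prove that $\mu_k$ always exists. We then remove the rank condition and the monotonicity from the theorem just quoted, and replace its sublinear rate by a linear one (Theorem 4.4). For linear and concave quadratic programs the rate is R-quadratic.

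Projection-type methods are known to converge linearly on nonconvex quadratic programs, by the work of Luo and Tseng [18]; see also [17], and [19] for nonmonotone methods. Their factors are expressed through error bound or Łojasiewicz constants. We follow the pattern of [18] to obtain some linear rate, but the explicit factor comes from a different argument. Lemma 4.2 shows that, on the face exposed by the gradient at a stationary point, an arbitrary quadratic locally satisfies an inequality characteristic of strongly convex functions. The modulus can be any positive number below $\sigma$, the least positive eigenvalue of the reduced Hessians there. When $\lambda_k=\lambda$ exceeds the largest of these eigenvalues and the Armijo constant is at most $1/2$, a nonlinear Rayleigh quotient yields the best possible bound $\lambda/(\lambda+\sigma)$ (Theorem 4.5).

We also extend the local theorem for unit steps [13, Theorem 5.6]. Strict complementarity is retained, but the rank condition is dropped and the second-order sufficient condition is weakened to quadratic growth. For a small safeguard on $\lambda_k$ we find the optimal uniform factor. Yang and Yuan [23] recently determined this factor for unconstrained problems with a positive definite Hessian, and we use their theorem for quadratics.

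Section 2 describes the algorithm and proves that it is well defined. Section 3 treats global convergence and the behavior of a step near a stationary point. Quadratic programs are analyzed in Sect. 4, and the unit step method in Sect. 5.

**Notation** The gradient, as a column vector, is $g(x)$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $g^*=g(x^*)$, and $t^+=\max\{0,t\}$. The norm is Euclidean, and Id is the identity. For an index set $I$ with complement $I^c$, $h_I$ is the corresponding subvector of $h$,

$$V_I=\{h\in\mathbb R^n: Ah=0,\ h_{I^c}=0\},$$

and $P_I$ is the orthogonal projection onto $V_I$. A point $x^*\in\Omega$ is stationary if $g^{*\mathsf T}(z-x^*)\ge0$ for all $z\in\Omega$, which is equivalent to the KKT conditions. Convergence is R-quadratic if the error is $O(\xi^{2^k})$ for some $\xi<1$. The letter $c$ denotes a positive constant whose value may change from line to line.

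## 2 The ASP method

Given $x\in\Omega^\circ$ and $\lambda>0$, put $g=g(x)$. The ASP direction $d$ is defined by

$$d_i=-\frac{x_it_i}{\lambda x_i+t_i^+},\qquad t=g-A^{\mathsf T}\mu,\tag{2.1}$$

where $\mu$ is chosen so that $Ad=0$. Throughout, we set

$$y=x+d,\qquad W=-g^{\mathsf T}d,$$

and attach a subscript $k$ to these quantities at the $k$-th iterate. By (2.1), $y>0$, and

$$t_i=-\lambda d_i\max\{1,x_i/y_i\}.\tag{2.2}$$

The algorithm uses the nonmonotone line search of [11].

> **Algorithm ASP.** Given $0<\lambda_{\min}\le\lambda_{\max}<\infty$, $\delta,\eta\in(0,1)$, an integer $M\ge0$, and $x_1\in\Omega^\circ$, repeat for $k=1,2,\dots$
>
> Step 1. Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and compute $d_k$ from (2.1).
>
> Step 2. If $d_k=0$, stop.
>
> Step 3. Let $R_k=\max\{f_{k-j}:0\le j\le\min(k-1,M)\}$. Let $s_k$ be the largest $s\in\{1,\eta,\eta^2,\dots\}$ with $f(x_k+sd_k)\le R_k-\delta sW_k$.
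>
> Step 4. Set $x_{k+1}=x_k+s_kd_k$.

We first show that Step 1 can always be carried out. The proof identifies $d$ as a proximal step for a logarithmic-quadratic kernel, related to those in [1].

**Theorem 2.1** *For every $x\in\Omega^\circ$ and $\lambda>0$, there is exactly one $\mu$ for which (2.1) gives $Ad=0$.*

*Proof* Define

$$\psi_i(\tau)=\begin{cases}\tau^2/2,&\tau\ge0,\\ x_i\tau-x_i^2\log(1+\tau/x_i),&-x_i<\tau<0.\end{cases}$$

Then $\psi_i''\ge1$, and $\psi_i(\tau)\to\infty$ as $\tau\downarrow-x_i$. Hence $g^{\mathsf T}d+\lambda\sum_i\psi_i(d_i)$ has a unique minimizer subject to $Ad=0$ and $d>-x$. It is characterized by $Ad=0$ and the existence of $\mu$ with $(g-A^{\mathsf T}\mu)_i+\lambda\psi_i'(d_i)=0$ for all $i$. Since $\psi_i'(d_i)=d_i\max\{1,x_i/(x_i+d_i)\}$, these equations are equivalent to (2.1). The multiplier is unique because $A$ has rank $m$. □

The next lemma compares $d$ with every feasible direction, uniformly in the distance from $x$ to the boundary.

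**Lemma 2.2** *We have $W\ge\lambda\|d\|^2$. Moreover, for all $z\in\Omega$ and $\theta\in[0,1]$,*

$$W\ge\theta(2-\theta)\,g^{\mathsf T}(x-z)-\lambda\theta^2\|x-z\|^2.\tag{2.3}$$

*Proof* Since $Ad=0$, we have $W=-t^{\mathsf T}d$, and (2.2) gives the first claim. Let $v=x-z$, so that $v\le x$ and $g^{\mathsf T}v=t^{\mathsf T}v$. It suffices to show that

$$-t_id_i=\frac{t_i^2}{\lambda+t_i^+/x_i}\ge\theta(2-\theta)t_iv_i-\lambda\theta^2v_i^2 .$$

This is clear if $t_iv_i\le0$. Otherwise $\lambda+t_i^+/x_i\le a:=\lambda+t_i/v_i$, and

$$t_i^2/a\ge2\theta t_iv_i-a\theta^2v_i^2=\theta(2-\theta)t_iv_i-\lambda\theta^2v_i^2.\qquad\square$$

## 3 Global convergence

Suppose that, for some $K>0$,

$$f(x_k+sd_k)\le f_k-s\Big(1-\frac{sK}{2\lambda_k}\Big)W_k\quad\text{for all }s\in[0,1].\tag{3.1}$$

Then every $s\le\min\{1,2(1-\delta)\lambda_k/K\}$ passes the test in Step 3, even with $f_k$ in place of $R_k$. Consequently

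$$s_k\ge \underline s(\lambda_k,K):=\min\{1,\,2\eta(1-\delta)\lambda_k/K\}.\tag{3.2}$$

We put $\underline s(\lambda,0)=1$. By Lemma 2.2, (3.1) holds if $K$ is a Lipschitz constant for $g$ on $\Omega$. The proof below quantifies the backward induction of [11].

**Theorem 3.1** *Suppose that $f$ is bounded below and $g$ is Lipschitz continuous on $\Omega$. Either ASP stops at a stationary point, or $R_k$ is nonincreasing and*

$$W_k+(R_k-f_k)\le c\,(R_k-R_{k+M+1}).\tag{3.3}$$

*In the latter case $W_k\to0$, the sequences $f_k$ and $R_k$ have a common limit, and every cluster point of the iterates is stationary.*

*Proof* Suppose that ASP does not stop. Step 3 gives $R_{j+1}\le R_j$. Fix $k$ and put $a_j=R_k-f_j\ge0$ for $j\ge k$. By Step 3 and (3.2),

$$W_j\le c(R_j-f_{j+1})\le ca_{j+1}.$$

By (3.1), $f_{j+1}\le f_j+cW_j$, and therefore $a_j\le a_{j+1}+cW_j\le ca_{j+1}$. Now $R_{k+M+1}=f_l$ for some $l\in[k+1,k+M+1]$. Hence $a_k+W_k\le ca_l$, which is (3.3). Since $R_k$ converges, both $W_k$ and $R_k-f_k$ tend to zero.

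If $x^*$ is a cluster point or a final iterate, then (2.3) gives

$$(2-\theta)g^{*\mathsf T}(x^*-z)\le\lambda_{\max}\theta\|x^*-z\|^2$$

for all $z\in\Omega$ and $\theta\in(0,1]$. Letting $\theta\downarrow0$ shows that $x^*$ is stationary. □

Next, fix a stationary point $x^*$, and let $\mathcal M$ be its set of KKT multipliers. As in [4], we work with the face exposed by the gradient. Define

$$\ell(x)=g^{*\mathsf T}(x-x^*),\qquad \Omega^*=\{x\in\Omega:\ell(x)=0\},$$

$$F=\{i:x_i^*>0\},\qquad N=\{i:x_i=0\text{ for all }x\in\Omega^*\}.$$

Then $\ell\ge0$ on $\Omega$, $F\subset N^c$, and some $\hat x\in\Omega^*$ has $\hat x_i>0$ for all $i\notin N$. If $\mu^*\in\mathcal M$ and $t^*=g^*-A^{\mathsf T}\mu^*\geq 0$, then $\ell(x)=t^{*\mathsf T}x$ on $\Omega$. Taking $x=\hat x$ shows that $t^*$ vanishes on $N^c$. Hence

$$\Omega^*=\{x\in\Omega:x_N=0\},\qquad P_Ig^*=0\quad\text{for }I\subset N^c.$$

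Hoffman's bound [14] says that the distance to the solution set of a fixed, consistent system of linear equations and inequalities is at most a constant times the residual. It gives

$$\|x_N\|\le\operatorname{dist}(x,\Omega^*)\le c\,\ell(x)\quad(x\in\Omega),\qquad \|h-P_{N^c}h\|\le c\|h_N\|\quad(Ah=0).\tag{3.4}$$

The following estimates extend [13, Propositions 5.2 and 5.3] to an arbitrary stationary point.

**Proposition 3.2** *Let $g$ be Lipschitz continuous near the stationary point $x^*$. For all $x\in\Omega^\circ$ near $x^*$ and all $\lambda\in[\lambda_{\min},\lambda_{\max}]$, with $e=x-x^*$, we have*

$$\|d\|+\operatorname{dist}(\mu,\mathcal M)\le c\|e\|,\tag{3.5}$$

$$\ell(y)\le c\,\ell(x)^2,\qquad \|d_N\|\le c\,\ell(x),\qquad \ell(x)\le cW,\tag{3.6}$$

$$|t_i+\lambda d_i|\le c\,d_i^2\quad\text{for }i\in F.\tag{3.7}$$

*Proof* We claim that

$$t_i(y_i-x_i^*)\le\tfrac\lambda2(3e_i^2-d_i^2).$$

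If $t_i\le0$ or $y_i\le x_i^*$, then by (2.2) the left side is at most $-\lambda d_i(e_i+d_i)\le\frac\lambda2(e_i^2-d_i^2)$. Otherwise $x_i^*<y_i<x_i$, so $|d_i|<e_i$ and $(y_i-x_i^*)/y_i\le e_i/x_i$. The left side is then at most $\lambda|d_i|e_i\le\lambda e_i^2$, and the claim follows. On the other hand,

$$t^{\mathsf T}(y-x^*)=\ell(y)+(g-g^*)^{\mathsf T}(e+d)\ge-c\|e\|(\|e\|+\|d\|).$$

Together these give $\|d\|\le c\|e\|$. Thus $y_i\geq x_i^*/2$ for $i\in F$ when $x$ is near $x^*$, and (3.7) follows from (2.2).

By (2.2), $t_i\ge-c\|e\|$ and $t_iy_i\le\lambda|d_i|x_i$ for all $i$. Hence

$$t^{\mathsf T}\hat x=t^{\mathsf T}y-\ell(y)+(g-g^*)^{\mathsf T}(\hat x-y)\le c\|e\|.$$

It follows that $|t_i|\le c\|e\|$ for $i\notin N$. So $\mu$ has residual $O(\|e\|)$ in the system $g^*-A^{\mathsf T}\mu\ge0$, $(g^*-A^{\mathsf T}\mu)_F=0$, and Hoffman's bound completes (3.5).

Let $h$ be $y$ minus its projection onto $\Omega^*$. Then $h_N=y_N$ and $\|h\|\le c\ell(y)$. Since $t_iy_i\le\lambda x_i^2$ by (2.2),

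$$\ell(y)=t^{\mathsf T}h-(g-g^*)^{\mathsf T}h\le\lambda\|x_N\|^2+c\|e\|\ell(y).$$

With (3.4), this proves the first two inequalities in (3.6). Finally, apply (2.3) with $\theta=1$ and with $z$ the projection of $x$ onto $\Omega^*$. This gives

$$W\ge\ell(x)-c\|e\|\ell(x)-c\ell(x)^2\ge\ell(x)/2.\qquad\square$$

## 4 Convergence for quadratic programs

In this section

$$f(x)=\tfrac12x^{\mathsf T}Qx+q^{\mathsf T}x,$$

where $Q$ is symmetric. The reduced Hessian $Q_I$ is the restriction of $P_IQ$ to $V_I$. The first lemma is the counterpart for ASP of the estimates in [18].

**Lemma 4.1** *For each $f^*\in\mathbb R$ there exist $\epsilon>0$ and $c$ such that $|f(x)-f^*|\le cW$ whenever $x\in\Omega^\circ$, $\lambda\in[\lambda_{\min},\lambda_{\max}]$, and $W+|f(x)-f^*|\le\epsilon$.*

*Proof* Let $z$ be the projection of $x-g/(2\lambda)$ onto $\Omega$, let $v=x-z$, and let $I$ be the support of $z$. Then $2\lambda\|v\|^2\le g^{\mathsf T}v$ and $P_I(g-2\lambda v)=0$. By (2.3) with $\theta=1$, we have $g^{\mathsf T}v\le2W$. Hence

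$$|f(x)-f(z)|+\|P_Ig(z)\|^2\le cW.$$

Consider the affine map $u\mapsto P_Ig(u)$ on $\{u:Au=b,\ u_{I^c}=0\}$. If it has no zero, its norm is bounded away from zero. There are finitely many $I$, so this case is excluded when $\epsilon$ is small. Otherwise let $u^I$ be a zero, chosen once for each $I$, and put $w=z-u^I\in V_I$. Then

$$|f(z)-f(u^I)|=\tfrac12|w^{\mathsf T}Q_Iw|\le c\|Q_Iw\|^2=c\|P_Ig(z)\|^2.$$

Thus $|f(x)-f(u^I)|\le cW$. Since there are finitely many values $f(u^I)$, we must have $f(u^I)=f^*$ when $\epsilon$ is small. □

Now let $x^*$ be a stationary point, with $F$, $N$, and $\Omega^*$ as in Sect. 3. Define

$$\sigma=\text{the smallest positive eigenvalue of any }Q_I\text{ with }F\subset I\subset N^c,$$

$$L=\text{the largest positive eigenvalue of }Q_{N^c}.$$

If $Q_{N^c}$ has no positive eigenvalue, then neither does any of these $Q_I$, and we set $\sigma=\infty$ and $L=0$. By (3.4),

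$$h^{\mathsf T}Qh\le L\|h\|^2+c\|h\|\,\|h_N\|\quad\text{when }Ah=0.\tag{4.1}$$

Inequality (4.2) below is a proximal Polyak-Łojasiewicz inequality in the sense of [15]. For a function that is strongly convex with modulus $\nu$, it would hold with $z=x^*$. Here $Q$ may be indefinite and $x^*$ need not be a local minimizer. Spectra of reduced Hessians were used in [6] to compute Łojasiewicz exponents on the sphere. The difficulty here is that $x$ and $z$ may lie in different faces. We handle it by an exchange argument in the spirit of principal pivoting [7].

**Lemma 4.2** *Let $0<\nu<\sigma$. For each $x\in\Omega^*$ near $x^*$, there is $z\in\Omega^*$ such that $\|z-x^*\|\le c\|x-x^*\|$ and*

$$f(x)-f(x^*)\le g(x)^{\mathsf T}(x-z)-\tfrac\nu2\|x-z\|^2.\tag{4.2}$$

*Proof* Let $z$ be the projection of $x-g(x)/\nu$ onto $\Omega^*$. This map is Lipschitz continuous and fixes $x^*$. Hence $\|z-x^*\|\le c\|x-x^*\|$, and the support of $z$ contains $F$ when $x$ is near $x^*$. Put $S=\nu\,\mathrm{Id}-Q$ and $v=x-z$. Taylor's formula gives

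$$f(x)-g(x)^{\mathsf T}v+\tfrac\nu2\|v\|^2=f(z)+\tfrac12v^{\mathsf T}Sv.\tag{4.3}$$

We must show that the right side is at most $f(x^*)$.

Keep $z$ fixed. Call $(v,p,I,J)$ *admissible* if $I$ and $J$ are disjoint subsets of $N^c$, $I$ contains the support of $z$, and

$$v\in V_{I\cup J},\qquad g(z)-Sv-p\in\operatorname{range}A^{\mathsf T},\qquad p_I=0,\qquad v_J\ge0,\qquad p_J\ge0 .$$

For $v=x-z$ we have $g(z)-Sv=g(x)-\nu v$. The optimality conditions for the projection therefore supply an admissible quadruple in which $I$ is the support of $z$ and $J=N^c\setminus I$.

Given an admissible quadruple with $J\neq\emptyset$, we construct another with a smaller $J$ and with $v^{\mathsf T}Sv$ at least as large. Since $\nu$ is not an eigenvalue of $Q_I$, we can write $v=u+h$ with $u\in V_I$ and $P_ISh=0$. Then $Sh-a\in\operatorname{range}A^{\mathsf T}$ for some vector $a$ with $a_I=0$. Define

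$$v(\tau)=u+\tau h,\qquad p(\tau)=p-(\tau-1)a .$$

For every $\tau\ge0$, these satisfy all the conditions of admissibility except possibly $p(\tau)_J\ge0$. Moreover,

$$v(\tau)^{\mathsf T}Sv(\tau)=u^{\mathsf T}Su+\tau^2h^{\mathsf T}Sh,\qquad h^{\mathsf T}Sh=h^{\mathsf T}a=v_J^{\mathsf T}a_J .$$

If $h^{\mathsf T}Sh\le0$, we take $(u,p(0),I,\emptyset)$. If $h^{\mathsf T}Sh>0$, then $a_J$ has a positive component, so there is a largest $\tau\ge1$ with $p(\tau)_J\ge0$. For this $\tau$, some $j\in J$ has $p(\tau)_j=0$. We take $v(\tau)$ and $p(\tau)$, and move $j$ from $J$ to $I$.

After finitely many steps $J=\emptyset$, and it suffices to bound the right side of (4.3) for the final $v$. Put $w=z-x^*$. Both $v$ and $w$ lie in $V_I$, and $P_Ig^*=0$. Therefore

$$Q_Iw=P_Ig(z)=(\nu\,\mathrm{Id}-Q_I)v,\qquad f(z)-f(x^*)=\tfrac12w^{\mathsf T}Q_Iw .$$

In an orthonormal eigenbasis of $Q_I$, with eigenvalues $\alpha_j$, it follows that

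$$w^{\mathsf T}Q_Iw+v^{\mathsf T}Sv=\sum_j\Big(\alpha_j+\frac{\alpha_j^2}{\nu-\alpha_j}\Big)w_j^2=\sum_j\frac{\nu\alpha_j}{\nu-\alpha_j}\,w_j^2 .$$

Each term is nonpositive, because either $\alpha_j\le0$ or $\alpha_j>\nu$. □

For $\nu\in(0,\infty]$, define

$$\omega(\lambda,\nu)=\frac{8\lambda\nu}{(2\lambda+\nu)^2}\quad\text{if }\nu\le2\lambda,\qquad \omega(\lambda,\nu)=1\quad\text{otherwise}.$$

**Lemma 4.3** *For each $\epsilon\in(0,1)$, all $x\in\Omega^\circ$ near $x^*$, and all $\lambda\in[\lambda_{\min},\lambda_{\max}]$,*

$$W\ge(1-\epsilon)\,\omega(\lambda,\sigma)\,\big(f(x)-f(x^*)\big).$$

*Proof* Fix $0<\nu<\sigma$. Let $\bar x$ be the projection of $x$ onto $\Omega^*$, and let $z$ be given by Lemma 4.2 for $\bar x$. By (4.3),

$$f(z)+\tfrac12(\bar x-z)^{\mathsf T}S(\bar x-z)\le f(x^*).$$

Put $e=x-x^*$. By (3.4) and (3.6), replacing $\bar x$ by $x$ changes the left side by at most $c\|e\|\ell(x)\le c\|e\|W$. Using (4.3) again, with $v=x-z$, we obtain

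$$f(x)-f(x^*)\le g^{\mathsf T}v-\tfrac\nu2\|v\|^2+c\|e\|W.$$

Take $\theta=\min\{1,2\nu/(2\lambda+\nu)\}$ in (2.3). Then $\theta(2-\theta)=\omega(\lambda,\nu)$ and $\lambda\theta^2\le\omega(\lambda,\nu)\nu/2$. Hence

$$(1+c\|e\|)W\ge\omega(\lambda,\nu)\big(f(x)-f(x^*)\big).$$

As $\nu\uparrow\sigma$, the ratio $\omega(\lambda,\nu)/\omega(\lambda,\sigma)$ tends to 1 uniformly on $[\lambda_{\min},\lambda_{\max}]$. Choose $\nu$ first, and then the neighborhood. □

**Theorem 4.4** *Suppose that $f$ is quadratic and bounded below on $\Omega$, and let $M\ge0$ be arbitrary. Either ASP stops at a stationary point, or its iterates converge to a stationary point $x^*$. In the latter case, let $\sigma$ and $L$ be the constants associated with $x^*$, and put $\Delta_k=f_k-f(x^*)$ and $\Delta_k^R=R_k-f(x^*)$. The following hold, with minima taken over $\lambda\in[\lambda_{\min},\lambda_{\max}]$.*

(a) *The convergence is R-linear. More precisely,*

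$$\|x_k-x^*\|^2+\operatorname{dist}(\mu_k,\mathcal M)^2+|\Delta_k|\le c\,\Delta_k^R,\tag{4.4}$$

$$\limsup_{k\to\infty}\frac{\Delta^R_{k+M+1}}{\Delta^R_k}\le1-\frac{\delta\beta}2,\qquad\text{where }\ \beta=\min_\lambda\ \underline s(\lambda,L)\,\omega(\lambda,\sigma)>0.\tag{4.5}$$

(b) *If $\delta\le1/2$ and $\lambda_{\min}>L$, then $s_k=1$, $\Delta_k>0$, and $\|x_k-x^*\|^2\le c\Delta_k$ for large $k$. Moreover,*

$$\limsup_{k\to\infty}\frac{\Delta_{k+1}}{\Delta_k}\le1-\min_\lambda\Big(1-\frac L{2\lambda}\Big)\omega(\lambda,\sigma).$$

(c) *If $L=0$, in particular if $f$ is linear or concave, then $0<\Delta_{k+1}\le c\Delta_k^2$ for large $k$, and the iterates converge R-quadratically.*

*Proof* Assume that ASP does not stop. Let $f^*$ be the common limit of $f_k$ and $R_k$ in Theorem 3.1. Since $W_k>0$, (3.3) shows that $R_k>f^*$. By Lemma 4.1 and (3.3), for large $k$,

$$R_k-f^*\le(R_k-f_k)+cW_k\le c(R_k-R_{k+M+1}).$$

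Thus $R_k-f^*$ contracts by a fixed factor every $M+1$ iterations. Also $\|d_k\|^2\le cW_k\le c(R_k-f^*)$. Summing a geometric series gives

$$\sum_{j\ge k}\|d_j\|\le c\,(R_k-f^*)^{1/2}.$$

Hence $x_k$ has a limit $x^*$, which is stationary by Theorem 3.1, and $f^*=f(x^*)$. Now (4.4) follows from (3.3) and (3.5).

By (4.1) and (3.6),

$$d_k^{\mathsf T}Qd_k\le(L/\lambda_k+c\|d_k\|)W_k.$$

So for any $K>L$, both (3.1) and (3.2) hold for large $k$.

Fix $\beta'\in(0,\beta)$, and choose $K>L$ and $\epsilon>0$ so that $(1-\epsilon)\underline s(\lambda,K)\omega(\lambda,\sigma)\ge\beta'$ on $[\lambda_{\min},\lambda_{\max}]$. Put $B_k=s_kW_k$. For large $k$, Lemma 4.3 gives $\Delta_k\le B_k/\beta'$. Since $K/(2\lambda_k)\le1/\underline s(\lambda_k,K)\le1/\beta'$, it follows from (3.1) that

$$\Delta_{k+1}\le(2/\beta'-1)B_k .$$

Step 3 gives $\Delta_{k+1}\le\Delta_k^R-\delta B_k$. Eliminating $B_k$, we obtain

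$$\Delta_{k+1}\le\frac{2-\beta'}{2-\beta'+\delta\beta'}\,\Delta_k^R\le\Big(1-\frac{\delta\beta'}2\Big)\Delta_k^R .$$

Apply this at $k,\dots,k+M$, use the monotonicity of $\Delta_k^R$, and let $\beta'\uparrow\beta$. This proves (4.5).

In cases (b) and (c), we can choose $K$ with $L<K<2(1-\delta)\lambda_{\min}$. For large $k$ the unit step then passes the test in Step 3 with $f_k$ in place of $R_k$. The tail of the sequence is therefore a run of ASP with $M=0$, so $\Delta_k>0$, and (4.4) gives $\|x_k-x^*\|^2\le c\Delta_k$. The bound in (b) follows from (3.1) with $s=1$ and Lemma 4.3, on letting $K\downarrow L$ and $\epsilon\downarrow0$.

For (c), write $e_k=x_k-x^*$ and $\ell_k=\ell(x_k)$. By (4.1) and (3.4),

$$\Delta_k=\ell_k+\tfrac12e_k^{\mathsf T}Qe_k\le c\ell_k.$$

By (3.6), $\ell_k\le cW_k\le c\Delta_k$ and $\ell_{k+1}\le c\ell_k^2$. Hence $\Delta_{k+1}\le c\Delta_k^2$. □

If $\sigma\le2\lambda_{\min}$, then $\omega(\lambda,\sigma)\ge\sigma/(2\lambda)$, and so

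$$\beta\ge\min\Big\{\frac{\sigma}{2\lambda_{\max}},\ \eta(1-\delta)\frac\sigma L\Big\}.$$

This has the same form as the familiar estimate for a strongly convex problem with condition number $L/\sigma$. In all cases there are finitely many possible pairs $(F,N)$. Thus (4.5) also gives a factor below 1 that is independent of $q$, $b$, and $x_1$.

We do not claim that the constant in (4.5) is optimal. For a constant parameter, however, the optimal bound can be found.

**Theorem 4.5** *In Theorem 4.4, suppose that ASP does not stop, $\delta\le1/2$, and $\lambda_k=\lambda>L$ for all $k$. Either the iterates converge R-quadratically, or the limit*

$$r=\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}$$

*exists and satisfies*

$$1-\frac L\lambda\le r\le\frac\lambda{\lambda+\sigma}.$$

*Proof* Throughout, $k$ is large. By Theorem 4.4(b), $s_k=1$ and $e_k=x_k-x^*\ne0$. Put

$$\ell_k=\ell(x_k),\qquad \epsilon_k=\|e_k\|+\ell_k/\|e_k\|^2.$$

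If $\ell_k/\|e_k\|^2$ is bounded away from zero, then (3.6) gives R-quadratic convergence. We therefore assume that $\liminf\epsilon_k=0$.

We first show that the $\epsilon_k$ are summable. For $i\notin F$ we have $e_{ki}>0$ and $d_{ki}\ge-t_{ki}/\lambda$, while (3.7) applies for $i\in F$. Hence

$$e_k^{\mathsf T}e_{k+1}\ge\|e_k\|^2-t_k^{\mathsf T}e_k/\lambda-c\|e_k\|^3 .$$

Since $t_k^{\mathsf T}e_k=\ell_k+e_k^{\mathsf T}Qe_k\le L\|e_k\|^2+c\ell_k$, we obtain

$$\|e_{k+1}\|\ge(1-L/\lambda-c\epsilon_k)\|e_k\|.\tag{4.6}$$

If $k$ is large and $\epsilon_k$ is small, then (4.6) and (3.6) give

$$\frac{\ell_{k+1}}{\|e_{k+1}\|^2}\le\frac{c\,\ell_k^2}{\|e_k\|^2}\le\frac12\,\frac{\ell_k}{\|e_k\|^2}.$$

By induction this holds from some $k$ on. Since $\|e_k\|$ decays R-linearly, $\sum\epsilon_k<\infty$. By (4.6) and (3.5), the ratios $\|e_{k+1}\|/\|e_k\|$ eventually lie in a compact subinterval of $(0,\infty)$.

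Next we introduce the Rayleigh quotient. For $\tau\in(0,1]$, let $D(\tau)$ be the diagonal matrix with

$$D_{ii}(\tau)=\lambda(1-\tau)\quad(i\in F),\qquad D_{ii}(\tau)=\lambda(1-\tau)/\tau\quad(i\notin F).$$

By Theorem 4.4(b), $e_k^{\mathsf T}Qe_k=2(\Delta_k-\ell_k)$ is at least a positive multiple of $\|e_k\|^2$. By (4.1), it is at most $(L+c\epsilon_k)\|e_k\|^2$. Hence there is a unique $r_k$ with

$$e_k^{\mathsf T}\big(Q-D(r_k)\big)e_k=0,\tag{4.7}$$

and the $r_k$ lie in a compact subinterval of $(0,1)$.

Write $D=D(r_k)$ and $w_k=e_{k+1}-r_ke_k$, and define

$$\phi(\tau)=\lambda(1-\tau)\max\{1,1/\tau\},\qquad\tau>0.$$

Note that $\phi'\le-\lambda$. For $i\notin F$, we have $e_{ki}=x_{ki}$ and $D_{ii}=\phi(r_k)$, and (2.2) reads $t_{ki}=x_{ki}\,\phi(x_{k+1,i}/x_{ki})$. For $i\in F$ we use (3.7). The result is

$$\begin{aligned} w_{ki}(t_k-De_k)_i&\le-\lambda w_{ki}^2&&(i\notin F),\\ (t_k-De_k)_i&=-\lambda w_{ki}+O(\|e_k\|^2)&&(i\in F).\end{aligned}\tag{4.8}$$

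Since $w_k^{\mathsf T}t_k=w_k^{\mathsf T}Qe_k+\ell_{k+1}-r_k\ell_k$, summation gives

$$w_k^{\mathsf T}(Q-D)e_k\le-\lambda\|w_k\|^2+c\epsilon_k\|e_k\|^2 .$$

By (4.1) and (3.4),

$$w_k^{\mathsf T}(Q-D)w_k\le\big(L-\lambda(1-r_k)\big)\|w_k\|^2+c\epsilon_k\|e_k\|^2.$$

Expanding $e_{k+1}=r_ke_k+w_k$ and using (4.7), we conclude that

$$e_{k+1}^{\mathsf T}\big(Q-D(r_k)\big)e_{k+1}\le-(\lambda-L)\|w_k\|^2+c\epsilon_k\|e_k\|^2 .$$

By (4.7) at $k+1$, the left side equals $e_{k+1}^{\mathsf T}(D(r_{k+1})-D(r_k))e_{k+1}$. By the mean value theorem, this is $-a_k(r_{k+1}-r_k)\|e_k\|^2$, where the $a_k$ lie in a compact subinterval of $(0,\infty)$. Thus, for positive constants $c_1$ and $c_2$,

$$r_{k+1}-r_k\ge c_1\|w_k\|^2/\|e_k\|^2-c_2\epsilon_k .$$

The $r_k$ are bounded and the $\epsilon_k$ are summable. So $r_k$ has a limit $r\in(0,1)$, and $w_k/\|e_k\|\to0$. It follows that $\|e_{k+1}\|/\|e_k\|\to r$, and (4.6) gives $r\ge1-L/\lambda$.

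It remains to bound $r$ from above. Pass to a subsequence on which $e_k/\|e_k\|\to u$, and let $I$ be the union of $F$ and the support of $u$. Since $\ell_k=o(\|e_k\|)$, (3.4) shows that $I\subset N^c$, and $u\in V_I$.

For $i\in I$ we have $t_{ki}/\|e_k\|\to D_{ii}(r)u_i$. This follows from (4.8) when $i\in F$, and from $x_{k+1,i}/x_{ki}\to r$ when $i\in I\setminus F$. For $h\in V_I$ we also have $h^{\mathsf T}t_k=h^{\mathsf T}Qe_k$. Therefore

$$h^{\mathsf T}(Q-D(r))u=0\quad\text{for all }h\in V_I .$$

Write $u=u_++u_-$, where $u_+$ and $u_-$ lie in the spectral subspaces of $Q_I$ for its positive and nonpositive eigenvalues. Taking $h=u_+-u_-$ gives

$$u_+^{\mathsf T}(Q-D(r))u_+=u_-^{\mathsf T}(Q-D(r))u_-\le-\lambda(1-r)\|u_-\|^2 .$$

Since $u\neq0$, this forces $u_+\ne0$, so $\sigma<\infty$. The left side is at least $(\sigma-\lambda(1-r)/r)\|u_+\|^2$. Hence $\sigma\le\lambda(1-r)/r$, which is the upper bound. □

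The upper bound is attained by a nonconvex, degenerate problem. Minimize $\sigma uv$ over $(u,v,w)\ge0$ subject to $w=1$. Start with $u=v$, and take $\delta\le1/2$ and $\lambda_k=\lambda$. Every unit step is accepted, and it multiplies $u$ and $v$ by $\lambda/(\lambda+\sigma)$. At the limit $(0,0,1)$ the reduced Hessians have eigenvalues $0$ and $\pm\sigma$, so $L=\sigma$.

This example also shows that the linear rate in Theorem 4.4 cannot be replaced by a superlinear one. Its ratio $\Delta_{k+1}/\Delta_k$ differs from the bound in part (b) by only $O((\sigma/\lambda)^3)$.

## 5 Local linear convergence

We now allow a general objective and omit the line search. Given a safeguard $\lambda_0>0$ and a first parameter $\lambda_1\ge\lambda_0$, the iteration uses the Barzilai-Borwein (BB) formula [2]:

$$x_{k+1}=x_k+d_k,\qquad\lambda_{k+1}=\max\Big\{\lambda_0,\ \frac{d_k^{\mathsf T}(g_{k+1}-g_k)}{\|d_k\|^2}\Big\}.\tag{5.1}$$

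If $d_k=0$, the sequence is continued as a constant. Let $f$ be twice continuously differentiable near a stationary point $x^*$, and assume the following.

(H1) Some $\mu^*\in\mathcal M$ satisfies $(g^*-A^{\mathsf T}\mu^*)_i>0$ for all $i\notin F$.

(H2) There is $\zeta>0$ such that $f(x)\ge f(x^*)+\zeta\operatorname{dist}(x,\mathcal X)^2$ for all $x\in\Omega^*$ near $x^*$, where $\mathcal X=\{x\in\Omega^*:f(x)=f(x^*)\}$.

By (H1), $N=F^c$, and $\Omega^*$ coincides with $x^*+V_F$ near $x^*$. Given (H1), condition (H2) follows from the second-order sufficient condition. It also holds at every local minimizer when $f$ is quadratic. See [21] for equivalent forms.

Put $P=P_F$ and $H=P\nabla^2f(x^*)P$. This matrix is positive semidefinite by (H2). If $H=0$, set $\rho_*=0$. Otherwise let $\alpha_-$ and $\alpha_+$ be its smallest and largest positive eigenvalues, and set

$$\rho_*=\frac{\alpha_+-\alpha_-}{\alpha_++\alpha_-}\quad\text{if }\lambda_0\le\alpha_-,\qquad \rho_*=1-\frac{\alpha_-}{\max\{\lambda_0,\alpha_+\}}\quad\text{otherwise}.$$

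As in [8, 12, 23], we compare (5.1) with the BB method for a quadratic model.

**Lemma 5.1** *Let $p_1,p_2,\ldots$ be nonzero vectors in the range of $H$, let $\lambda_1>0$, and suppose that*

$$p_{j+1}=(\mathrm{Id}-H/\lambda_j)p_j,\qquad\lambda_{j+1}=\max\{\lambda_0,\ p_j^{\mathsf T}Hp_j/\|p_j\|^2\}.\tag{5.2}$$

*Then $\limsup\|p_j\|^{1/j}\le\rho_*$.*

*Proof* The matrix $H$ is positive definite on its range. If $\lambda_0\le\alpha_-$, the safeguard is inactive, and the $p_j$ are the gradients of the BB method for a strictly convex quadratic. By [23, Theorem 1], for any positive first step these gradients satisfy $\limsup\|p_j\|^{1/j}\le(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number. Here $\kappa=\alpha_+/\alpha_-$.

If $\lambda_0>\alpha_-$, we use the componentwise argument of [16, 20]. Work in an orthonormal eigenbasis of the range of $H$, with eigenvalues $\alpha_1\le\alpha_2\le\cdots$, and fix $\theta\in(\rho_*,1)$. Suppose inductively that $\sum_{i<l}p_{ji}^2\le C\theta^{2j}$ for all $j$.

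If $\theta p_{jl}^2\ge C\theta^{2j}$, then

$$\alpha_l/(1+\theta)\le\lambda_{j+1}\le\max\{\lambda_0,\alpha_+\},$$

so $|p_{j+2,l}|\le\theta|p_{j+1,l}|$. Otherwise $|p_{j+2,l}|\le c|p_{jl}|\le c\theta^j$. It follows that $p_{jl}=O(\theta^j)$, which completes the induction. □

We measure the error by

$$E(x)=\|p(x)\|+\sqrt{\ell(x)},\qquad p(x)=Pg(x).$$

**Lemma 5.2** *Assume (H1) and (H2), and let $\Lambda\ge\lambda_0$. As $x\to x^*$ in $\Omega^\circ$, uniformly for $\lambda\in[\lambda_0,\Lambda]$,*

$$d=-p(x)/\lambda+O(E(x)^2),\tag{5.3}$$

$$p(y)=(\mathrm{Id}-H/\lambda)p(x)+o(E(x)),\qquad\sqrt{\ell(y)}=O(E(x)^2),\tag{5.4}$$

$$\operatorname{dist}(p(x),\operatorname{range}H)=o(E(x)),\qquad\operatorname{dist}(x,\mathcal X)=O(E(x)).\tag{5.5}$$

*Proof* By (3.4) and (3.6), $d-Pd=O(\ell(x))$. Since $Pt$ depends only on $t_F$, (3.7) gives

$$p(x)=Pt=-\lambda Pd+O(\|d\|^2).$$

Thus $d=-p(x)/\lambda+O(\ell(x)+\|d\|^2)$. Since $d\to0$ by (3.5), we get first $d=O(E(x))$ and then (5.3). Taylor's theorem and (3.6) yield (5.4).

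Let $\bar x$ be the projection of $x$ onto $\Omega^*$, let $\tilde x$ be a point of $\mathcal X$ nearest to $\bar x$, and put $h=\bar x-\tilde x\in V_F$. Both points tend to $x^*$. By (H2), $\tilde x$ is a local minimizer of $f$ on $x^*+V_F$, so $p(\tilde x)=0$. Hence

$$p(\bar x)=Hh+o(\|h\|),\qquad\zeta\|h\|^2\le f(\bar x)-f(\tilde x)=\tfrac12h^{\mathsf T}Hh+o(\|h\|^2).$$

Near $x^*$ the second relation gives $\|Hh\|\ge\zeta\|h\|$, and then the first gives $\|h\|\le c\|p(\bar x)\|$. Since $x-\bar x=O(\ell(x))$, (5.5) follows. □

**Theorem 5.3** *Suppose that $f$ is twice continuously differentiable near a stationary point $x^*$ at which (H1) and (H2) hold. Let $0<\lambda_0\le\Lambda$ and $\rho\in(\rho_*,1)$. There exist a neighborhood $\mathcal U$ of $x^*$ and a constant $c$ such that, for all $x_1\in\mathcal U\cap\Omega^\circ$ and $\lambda_1\in[\lambda_0,\Lambda]$, the iterates (5.1) converge to a local minimizer $x_\infty\in\mathcal X$ of (1.1), and*

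$$\|x_k-x_\infty\|\le c\rho^k\|x_1-x^*\|.\tag{5.6}$$

*If $\lambda_0\le\alpha_-<\alpha_+\le\Lambda$, this assertion is false for every $\rho\in(0,\rho_*)$.*

*Proof* Enlarge $\Lambda$ so that it bounds the Lipschitz constant of $g$ near $x^*$. Then $\lambda_k\le\Lambda$ as long as the iterates stay near $x^*$. We claim that there are a ball $\mathcal B$ around $x^*$ and an integer $T$ with the following property: every run with $x_1\in\mathcal B\cap\Omega^\circ$ and $\lambda_1\in[\lambda_0,\Lambda]$ satisfies

$$E(x_{1+j})\le\rho^jE(x_1)\quad\text{for some }j\in[1,T].\tag{5.7}$$

If not, there is a sequence of runs with $x_1\to x^*$, the $l$-th of which violates the inequality in (5.7) for all $j\le l$. In these runs $E(x_1)>0$, since otherwise $d_1=0$ by (5.3). For each fixed $j$, (3.5) shows that $x_j\to x^*$, and (5.4) shows that $E(x_j)=O(E(x_1))$. Along a diagonal subsequence, $p(x_j)/E(x_1)$ has a limit $p_j$, and $\lambda_j$ has a limit, again denoted $\lambda_j$.

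By (5.5), $p_j$ lies in the range of $H$. By (5.4), $p_{j+1}=(\mathrm{Id}-H/\lambda_j)p_j$ and $\|p_{j+1}\|\ge\rho^j$ for $j\ge1$. In particular, no $p_j$ vanishes, and $H\ne0$. By (5.3), $d_j/E(x_1)\to-p_j/\lambda_j\ne0$, so we may pass to the limit in (5.1). Thus (5.2) holds, which contradicts Lemma 5.1. The claim is proved.

By (3.5), we may shrink $\mathcal B$ so that the $T$ iterations following any of its points remain where Lemma 5.2 applies. By (3.5) and (3.6), $E(x_2)\le c\|x_1-x^*\|$. Starting at $x_2$, divide the run into the blocks given by (5.7). Within a block, $E$ grows by at most a fixed factor. So as long as the blocks begin in $\mathcal B$,

$$\|d_k\|\le cE(x_k)\le c\rho^k\|x_1-x^*\|\quad(k\ge2),$$

and $\|d_1\|\le c\|x_1-x^*\|$ by (3.5). The total distance traveled is at most $c\|x_1-x^*\|$. If $\mathcal U$ is small enough, induction shows that all iterates stay in $\mathcal B$. Summation gives (5.6), and $x_\infty\in\mathcal X$ by (5.5).

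For $x\in\Omega$ near $x^*$, with projection $\bar x$ onto $\Omega^*$, (3.4) and (H2) give $f(x)\ge f(\bar x)+\ell(x)/2\ge f(x^*)$. So $x_\infty$ is a local minimizer of (1.1).

For the last assertion we use the two-eigenvalue orbit of [16, 23]. Let $u_\pm$ be unit eigenvectors of $H$ for $\alpha_\pm$, let $x^\circ\in\Omega^\circ$, and take

$$x_1=x^*+\epsilon\Big(\frac{u_-}{\alpha_-}+\frac{u_+}{\alpha_+}\Big)+\epsilon^3(x^\circ-x^*),\qquad\lambda_1=\frac{\alpha_-+\alpha_+}2 .$$

By (5.3), (5.4), and induction on $j$, as $\epsilon\downarrow0$ we have $\lambda_j\to\lambda_1$ and

$$p(x_j)/\epsilon\to\rho_*^{\,j-1}\big(u_-+(-1)^{j-1}u_+\big).$$

Hence $\|d_j\|/\epsilon\to\sqrt2\,\rho_*^{\,j-1}/\lambda_1$ for every $j$. But (5.6) implies $\|d_j\|\le c\rho^j\epsilon$ for all $j$, which forces $\rho\ge\rho_*$. □

## 6 Conclusions

The ASP direction exists at every strictly feasible point. For a quadratic objective that is bounded below on the feasible set, and parameters in a compact subinterval of $(0,\infty)$, the iterates converge R-linearly to a stationary point without convexity or nondegeneracy. The rate is controlled by the positive eigenvalues of reduced Hessians. For a constant parameter $\lambda>L$ and $\delta\le1/2$, the optimal bound on the convergence factor is $\lambda/(\lambda+\sigma)$. The optimal bound for varying parameters is not determined here. With unit BB steps, strict complementarity and quadratic growth suffice for local R-linear convergence for a twice continuously differentiable objective.
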